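# Optimal Robust Risk Scores and Decision Trees beyond Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Moshkovitz, Yang and Chaudhuri (2021) proved that data with linear margin $\gamma$ admits a risk score with $O(\gamma^{-2}\log(1/\epsilon))$ conditions and error $\epsilon$ under $\ell_\infty$ perturbations of radius $\gamma/2$. They asked whether a weaker assumption suffices. We weaken the assumption and strengthen the conclusion. Suppose that a Lipschitz additive model separates the data in $[-1,1]^d$ with margin $\gamma$. For every radius $r<\gamma$, we learn in polynomial time a risk score with robust error $\epsilon$ and
$$O\left(\min\left\{\frac{\log(1/\epsilon)}{(\gamma-r)^2},\ \frac{\sqrt{d\log(1/\epsilon)}}{\gamma-r},\ \frac{d}{\gamma-r}\right\}\right)$$
conditions. All three terms are optimal, even for linearly separable data. For decision trees, the first bound extends, up to polylogarithmic factors, to data separated by a norm-bounded ReLU network of any fixed depth. Finally, we prove that additive separability is necessary for small robust risk scores, and that network separability is necessary for small robust trees.

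## 1 Introduction

A classifier that informs a medical or legal decision should be readable by the people who act on it. Its answer should also survive small errors in the input. Risk scores and small decision trees meet the first demand. This paper asks on which data they can meet the second as well, and how small they can then be.

Examples lie in $[-1,1]^d$ and have labels in $\{-1,+1\}$. An adversary may move every feature by at most $r$. We seek a model that uses few conditions, such as "$x_i\ge\theta$", and that the adversary defeats on at most an $\epsilon$ fraction of the examples.

Moshkovitz et al. (2021) showed that distance between the classes is not enough, since the tree may need $2^{\Omega(d)}$ leaves. Their main result therefore assumes a linear margin: $y\,w\cdot x\ge\gamma$ for some $w$ with $\|w\|_1=1$. Under this assumption their algorithm BBM-RS returns a risk score with $O(\gamma^{-2}\log(1/\epsilon))$ conditions that is robust at radius $\gamma/2$. They left open whether a weaker notion of separability gives similar guarantees.

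Our main theorem replaces $w\cdot x$ by $b+\sum_iw_i\sigma_i(x_i)$, where the $\sigma_i$ are unknown $1$-Lipschitz functions. They need not be monotone, so both low and high values of a feature may signal risk. Write
$$g=\gamma-r,\qquad \lambda=\ln\frac1\epsilon,\qquad T^*=T^*(d,g,\epsilon)=\min\left\{\frac{\lambda}{g^2},\ \frac{\sqrt{d\lambda}}{g},\ \frac dg\right\}.$$
For every $r<\gamma$ we learn a robust risk score with $O(T^*)$ conditions. At $r=\gamma/2$ this is never worse in order than the BBM-RS bound, and it is better whenever $d\ll\lambda/\gamma^2$. That regime is common. For the *adult* dataset, Moshkovitz et al. report $d=36$ and $\gamma=0.001$, so $\gamma^{-2}=10^6$ while $\sqrt d/\gamma=6000$.

Risk scores cannot express interactions between features, but trees can. We show that trees keep the dimension-free guarantee when the separator is a ReLU network of fixed depth and arbitrary width. Subsampling each layer would cost a factor of about $g^{-2}$ per layer. Multilevel Monte Carlo avoids this cost, but it subtracts one estimate from another, and an adversary can push the two in opposite directions. We construct a multilevel estimator that is *monotone*, which prevents this.

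Our contributions are the following.

**Optimal risk scores under a weaker assumption.** Under additive separability, a polynomial-time algorithm returns a robust risk score with $O(T^*)$ conditions (Theorem 6, the main theorem).

**Matching lower bounds.** For small $g$ and $\epsilon$, some linearly separable data requires $\Omega(T^*)$ conditions, however they are combined. The optimal number of leaves is $(1+T^*/d)^{\Theta(d)}$ (Theorem 2 and Corollary 7).

**Robust trees from networks.** Under separability by a network of fixed depth, $\lambda g^{-2}\operatorname{polylog}(2/g)$ conditions suffice at every radius $r<\gamma$ (Theorem 10).

**The weakest assumptions.** Up to the value of the margin, our two assumptions are necessary for distribution-free guarantees on risk scores and on trees, respectively (Theorem 1). This answers the open question for both models.

## 2 Related Work

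**Interpretability and robustness.** The closest work is Moshkovitz et al. (2021). From it we take the problem and the idea that a monotone model needs to be checked at only one corner of the perturbation ball. With a different noise level, their argument already gives $O(\lambda/g^2)$ conditions for linearly separable data. Chen et al. (2019) and Andriushchenko and Hein (2019) train robust trees and stumps, and we use the latter's coordinatewise certification. Bressan et al. (2024) use boosting and minimax arguments to characterize when a concept has shallow approximating trees, without an adversary.

**Boosting with stumps.** The rates $\lambda/\gamma^2$ for votes and $(1/\epsilon)^{O(1/\gamma^2)}$ for trees are classical, as is their optimality for general boosting (Freund, 1995; Kearns and Mansour, 1999). Alon et al. (2023) fit $m$ examples with $O(\gamma^{-1}\log m)$ weak hypotheses by allowing an arbitrary aggregation rule. Da Cunha et al. (2026) show that stumps shatter about $\sqrt d/\gamma$ points with margin $\gamma$ when $d\le\gamma^{-2}$. Neither of these two results bounds the size of a robust model.

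**Risk scores and separators.** Ustun and Rudin (2016, 2019) learn scoring systems by integer programming and bound the effect of rounding coefficients. Our separators are Lipschitz versions of the additive models of Hastie and Tibshirani (1986), and norm-bounded networks of the kind studied by Zhang et al. (2022).

**Sampling.** Sparsification by sampling goes back to Maurey; see Schapire et al. (1998) for votes and Barron and Klusowski (2018) for deep networks. The gain from stratified sampling is familiar in discrepancy theory (Beck, 1987). Our network estimator builds on antithetic multilevel Monte Carlo for nested expectations (Bujok et al., 2015; Giles, 2015). Syed and Wang (2023) obtain nearly quadratic cost at every fixed nesting depth, without an adversary. What we add is monotonicity. Our doubling of the network inputs is the device behind interval bound propagation (Gowal et al., 2018).

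## 3 Preliminaries

Throughout, $0\le r<\gamma\le1$ and $0<\epsilon\le1/2$. We write $t_+=\max(t,0)$ and set $\operatorname{sign}(0)=+1$.

**Accuracy and robustness.** Let $\mathbb B(x,r)$ be the set of points of $[-1,1]^d$ at $\ell_\infty$ distance at most $r$ from $x$. Perturbations that leave the cube can be handled by clipping the input. A model $h$ is *robustly correct* at $(x,y)$ if $h=y$ on all of $\mathbb B(x,r)$. Its *astuteness* at radius $r$ under a distribution $\mu$ is the probability of this event. Its *robust error* is one minus its astuteness.

**Interpretability.** A *condition* compares one feature with a constant, using $\ge$, $>$, $\le$ or $<$. A *decision tree* has a condition at each inner node, and its size is its number of leaves. A *model with $T$ conditions* is any Boolean function of $T$ conditions. It can be written as a tree of depth $T$ with one condition per level.

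A *risk score* with $T$ conditions predicts $+1$ exactly when at least $\tau$ of them hold, for some integer $\tau$. Conditions may repeat, so $T$ bounds the total integer weight. This is the form of model that BBM-RS returns.

## 4 Separation and Its Limits

We first define two notions of separability and show that they are necessary. We then bound from below the size of robust models. The proofs are in Appendix A.1.

### 4.1 Two notions of separability

A *shape* is a $1$-Lipschitz piecewise linear function $\sigma:[-1,1]\to[-1,1]$ with $\sigma(0)=0$. Piecewise linearity is only a convenience, because interpolation approximates any $1$-Lipschitz function arbitrarily well. An *additive function* has the form
$$F(x)=b+\sum_{i=1}^dw_i\sigma_i(x_i),\qquad w_i\ge0,\quad\sum_iw_i=1,$$
where the $\sigma_i$ are shapes. Equivalently, $F$ is a sum of univariate piecewise linear functions whose Lipschitz constants add up to at most $1$.

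A *network of depth $0$* is an additive function. A *network of depth $H$* is a finite sum $b+\sum_jw_j(F_j)_+$, where $\|w\|_1\le1$ and the $F_j$ are networks of depth $H-1$. This includes every ReLU network with $H$ hidden layers whose weight rows have $\ell_1$ norm at most $1$. The networks of a given depth form a convex set.

Data is *$\gamma$-additively separable* if some additive $F$ satisfies $yF(x)\ge\gamma$ on all examples (almost surely, for a distribution). It is *$(\gamma,H)$-network separable* if some network of depth $H$ does so.

Linear separability is the case $b=0$ and $\sigma_i(t)=\pm t$. Each extension is strict:

- The points $-1,0,1$ with labels $+,-,+$ are separated by $|x|-\frac12$, but by no affine function.
- The label $x_1x_2$ on $\{-1,1\}^2$ is separated by the depth-$1$ network $\frac14|x_1+x_2|-\frac14$, but by no additive function.

### 4.2 Necessity

The guarantee of BBM-RS holds for every distribution on a linearly separable dataset. Any guarantee of this kind forces one of our assumptions.

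**Theorem 1.** *Let $D$ be a finite labeled dataset, let $0<r\le1$, and let $T,s\ge1$ be integers.*

*(a) Suppose that under every distribution on $D$, some risk score with at most $T$ conditions has astuteness at least $1-\frac1{8T}$ at radius $r$. Then $D$ is $\frac r{4T}$-additively separable.*

*(b) Suppose that under every distribution on $D$, some tree of size at most $s$ has astuteness at least $\frac34$ at radius $r$. Then $D$ is $(\frac r{8s^2},2)$-network separable.*

A bound of the form $T=O(\log(1/\epsilon))$ meets the hypothesis of (a) once $\epsilon$ is small enough. Neither margin depends on $d$ or $|D|$.

### 4.3 Lower bounds

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds whenever $d\ge2$, $\gamma\le\frac12$, $g\le\frac1{32}$ and $\epsilon\le2^{-8}$.*

*(a) On some $\gamma$-linearly separable distribution, every model with astuteness at least $1-\epsilon$ at radius $r$ has at least $cT^*$ conditions.*

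*(b) On some $\gamma$-linearly separable distribution, every tree with astuteness at least $1-\epsilon$ at radius $r$ has size at least $(1+T^*/d)^{cd}$.*

The proof hides a slightly biased bit in each pair of features, at one of $M$ random locations. A condition reveals the bit only if its threshold is at the right location. Different choices of $M$ give the three terms of $T^*$.

## 5 Additive Separability

This section matches the lower bounds with an efficient algorithm. The proofs are in Appendix A.2.

### 5.1 Tests and monotonicity

A *test* is a comparison $\sigma(x_i)\ge\theta$, where $\sigma$ is a shape. One test may need many conditions, but a random test is cheap.

**Claim 3.** *Let $\theta$ be uniform in $[-1,1]$. Almost surely, $\mathbf 1[\sigma(x_i)\ge\theta]$ is an integer constant plus a finite sum of indicators of conditions. The expected number of these conditions is at most $1$.*

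Our models need not be monotone in the features. They are monotone, meaning coordinatewise nondecreasing, in the values of the shapes. This is enough for robustness.

**Claim 4.** *Let each coordinate of $z(x)\in[-1,1]^q$ be a shape applied to one feature. Let $f:[-1,1]^q\to\mathbb R$ be $1$-Lipschitz in $\ell_\infty$. Let $\hat f$ be a random monotone function with $\Pr(|\hat f(z)-f(z)|\ge g)\le\beta$ for every fixed $z$. If $yf(z(x))\ge r+g$, then $\operatorname{sign}\hat f(z(\cdot))$ is robustly correct at $(x,y)$ at radius $r$ with probability at least $1-\beta$.*

### 5.2 Risk score

Write an additive function as $f(z(x))$, where $z_i(x)=\sigma_i(x_i)$ and $f(z)=b+w\cdot z$. Split $[0,1]$ into intervals $I_1,\dots,I_d$ of lengths $w_1,\dots,w_d$. Map each interval of positive length onto $[-1,1]$ by an increasing affine map. A point of $I_i$ with image $\theta$ then names the test $z_i\ge\theta$.

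Now cut $[0,1]$ into $N$ equal cells, and draw one uniform point from each cell independently. The *stratified rounding* of $f$ is the monotone function
$$\hat f(z)=b-1+\frac2N\cdot\#\{\text{drawn tests that }z\text{ passes}\}.$$
For a fixed $z$, at most $2d$ cells have a random outcome. This is the source of the improvement over boosting.

**Claim 5.** *Let $0<\beta\le1$. If $N\ge5\,T^*(d,g,\beta/2)$, then $\Pr(|\hat f(z)-f(z)|\ge g)\le\beta$ for every $z\in[-1,1]^d$.*

To learn from a sample, we use the *grid* of multiples of $\Delta=1/\lceil4/g\rceil$ in $[-1,1]$. Let $\lfloor x\rfloor_\Delta$ denote $x$ with every coordinate rounded down to the grid.

> **Algorithm 1: SR-RS (Stratified Rounding Risk Score)**
>
> **Input:** sample $S$, margin $\gamma$, radius $r$, error $\epsilon$.
>
> 1. Set $N=\lceil5\,T^*(d,g/2,\epsilon/16)\rceil$.
> 2. By linear programming, find an additive $F=f(z(\cdot))$ with breakpoints on the grid and $yF(x)\ge\gamma-g/4$ on $S$.
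> 3. Draw a stratified rounding $\hat f$ with $N$ tests.
> 4. Using Claim 3, write $h(x)=\operatorname{sign}\hat f(z(\lfloor x\rfloor_\Delta))$ as a risk score.
> 5. If $h$ has at most $4N$ conditions and robust error at most $\epsilon/2$ on $S$ at radius $r$, return $h$. Otherwise go to step 3.

**Theorem 6 (main theorem).** *Let $\mu$ be $\gamma$-additively separable, and let $r<\gamma$ and $0<\delta<1$. Given*
$$m=O\left(\frac{T^*\log(2d/g)+\log(1/\delta)}\epsilon\right)$$
*examples, SR-RS runs in expected time polynomial in $m$, $d$ and $1/g$. It returns a risk score with $O(T^*)$ conditions. With probability at least $1-\delta$, this score has astuteness at least $1-\epsilon$ at radius $r$ under $\mu$.*

The range of radii cannot be extended. The examples $(\gamma\mathbf 1,+1)$ and $(-\gamma\mathbf 1,-1)$ are $\gamma$-linearly separable, and their balls of radius $\gamma$ meet.

### 5.3 Decision tree

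**Corollary 7.** *Every $\gamma$-additively separable distribution has a tree of size $(1+T^*/d)^{O(d)}$ with astuteness at least $1-\epsilon$ at radius $r$.*

By Theorem 2(b), only the constant in the exponent can be improved.

## 6 Network Separability

We now allow the features to interact. We first build a robust model with constant error, and then amplify it. The proofs are in Appendix A.3.

### 6.1 Weak learner

Set
$$L=H+3+\lceil\log_2(1/g)\rceil,\qquad k=k(g,H)=\left\lceil512\,g^{-2}(256L^3)^{H+1}\right\rceil.$$
For fixed $H$ we have $k=O(g^{-2}\log^{3H+3}(2/g))$.

**Theorem 8 (robust weak learner).** *For every network $F$ of depth $H$, there is a random model with at most $k$ conditions that has the following property. At each example with $yF(x)\ge\gamma$, it is robustly correct at radius $r$ with probability at least $3/4$.*

The proof writes the network as a sum of expectations of monotone pieces. From one piece to the next, the range halves and the cost is multiplied by four.

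A *sketch of cost $K$* is a random function of $z\in[-1,1]^q$ generated in two steps. First draw a list of at most $K$ indices $j_1,j_2,\dots$ and a monotone real function of that many bits. Then draw independent uniform thresholds $\theta_1,\theta_2,\ldots\in[-1,1]$, and apply the function to the bits $\mathbf 1[z_{j_a}\ge\theta_a]$.

A *$(B,K,\alpha)$-expansion* of $f$ consists of a constant $c$ and sketches $\Psi_0,\dots,\Psi_L$. The sketch $\Psi_\ell$ has cost $K4^\ell$ and values in $[0,B2^{-\ell}]$, and
$$\Big|f(z)-c-\sum_{\ell=0}^L\mathbb E\Psi_\ell(z)\Big|\le\alpha\qquad\text{for all }z.$$

Expansions are preserved by averaging. The key step is that they also survive a ReLU.

**Claim 9.** *If $f$ has a $(B,K,\alpha)$-expansion, then $\max(f,0)$ and $\min(f,0)$ have $(2B,\ 64L^3K,\ \alpha+3B2^{-L})$-expansions.*

At level $\ell$ we move the kink of the ReLU from $0$ to $B2^{-\ell}$. The difference between consecutive levels then agrees with an explicit monotone function, except with very small probability.

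### 6.2 Decision tree

**Theorem 10.** *Let $F$ be a network of depth $H$, let $\mu$ be any distribution, and let $r<\gamma$.*

*(a) Some model with $O(k\log(1/\epsilon))$ conditions has astuteness at least $\Pr_\mu(yF(x)\ge\gamma)-\epsilon$ at radius $r$. It is a tree of size $(1/\epsilon)^{O(k)}$.*

*(b) If $\mu$ is $(\gamma,H)$-network separable, then a model with $O(k\log(1/\epsilon))$ conditions and astuteness at least $1-\epsilon$ at radius $r$ can be learned from examples alone, with probability at least $1-\delta$. For fixed $g$ and $H$, this takes $O\big((\log(2d)\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples and polynomial time.*

For fixed $H$, Theorem 2(a) shows that the number of conditions is optimal among dimension-free bounds, up to a power of $\log(2/g)$. Unlike SR-RS, the learner in (b) uses exhaustive search, and the degree of its polynomial depends on $g$ and $H$.

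## 7 Conclusion

Small robust risk scores exist for all distributions on a dataset exactly when it has an additive margin. For small robust trees, the corresponding condition is a network margin. In the additive case we determined the optimal size and attained it efficiently. In the network case we did not determine the optimal dependence on $H$ at radii close to $\gamma$. It also remains open how far the exhaustive search can be avoided.

## References

Alon, N., Gonen, A., Hazan, E., and Moran, S. Boosting simple learners. *TheoretiCS*, 2023.

Andriushchenko, M. and Hein, M. Provably robust boosted decision stumps and trees against adversarial attacks. *NeurIPS*, 2019.

Barron, A. R. and Klusowski, J. M. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

Beck, J. Irregularities of distribution I. *Acta Mathematica*, 1987.

Bressan, M., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., and Thiessen, M. A theory of interpretable approximations. *COLT*, 2024.

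Bretagnolle, J. and Huber, C. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1979.

Bujok, K., Hambly, B. M., and Reisinger, C. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodology and Computing in Applied Probability*, 2015.

Chen, H., Zhang, H., Boning, D., and Hsieh, C.-J. Robust decision trees against adversarial examples. *ICML*, 2019.

da Cunha, A., Larsen, K. G., and Zou, L.-Y. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

Giles, M. B. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

Gowal, S., et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

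Hastie, T. and Tibshirani, R. Generalized additive models. *Statistical Science*, 1986.

Kearns, M. and Mansour, Y. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 1999.

Moshkovitz, M., Yang, Y.-Y., and Chaudhuri, K. Connecting interpretability and robustness in decision trees through separation. *ICML*, 2021. arXiv:2102.07048.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

Syed, Y. and Wang, G. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

Ustun, B. and Rudin, C. Supersparse linear integer models for optimized medical scoring systems. *Machine Learning*, 2016.

Ustun, B. and Rudin, C. Learning optimized risk scores. *Journal of Machine Learning Research*, 2019.

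Zhang, B., Jiang, D., He, D., and Wang, L. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. *NeurIPS*, 2022.

## A Proofs

We use Hoeffding's inequality in the following form. If $X$ is a sum of independent variables with ranges of lengths $l_i$, then $\Pr(|X-\mathbb EX|\ge t)\le2\exp(-2t^2/\sum_il_i^2)$.

### A.1 Separation and its limits

**Proof of Theorem 1.** We turn each robust model into a network with positive average margin, and then apply duality.

**Duality.** Suppose that for every distribution $\mu$ on $D$, some network of depth $H$ has $\mathbb E_\mu\,yF(x)\ge2\gamma$. The vectors $(yF(x))_{(x,y)\in D}$, over all networks of depth $H$, form a convex set. If this set missed the open set $\{v:\min_jv_j>\gamma\}$, a separating hyperplane would give a distribution $\mu$ with $\mathbb E_\mu\,yF(x)\le\gamma$ for all $F$. Hence $D$ is $(\gamma,H)$-network separable.

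**Risk scores.** Fix $\mu$ and take the promised risk score. We may assume that $0\le\tau\le T+1$. Let $A(x)$ be the number of satisfied conditions minus $\tau-\frac12$. Then $|A|\le T+\frac12$. If the score is robustly correct at $(x,y)$, then $yA\ge\frac12$ on $\mathbb B(x,r)$.

Let $G(x)=\mathbb E\,A(\operatorname{clip}(x+U))$, where $U$ is uniform in $[-r,r]^d$ and clipping is to the cube. Each condition contributes a univariate piecewise linear function with Lipschitz constant at most $\frac1{2r}$. So $F=\frac{2r}TG$ is additive. Moreover,
$$\mathbb E_\mu\,yG(x)\ge\frac12-\frac{T+1}{8T}\ge\frac14.$$
Thus $\mathbb E_\mu\,yF(x)\ge\frac r{2T}$, and duality gives (a).

**Trees.** Fix $\mu$ and take the promised tree. Each nonempty leaf is a box $Q$, with a label $y_Q$, that restricts at most $s$ features. Let $V_Q(x)$ be the $\ell_1$ distance from $x$ to $Q$. Then $(r-V_Q)/s$ is additive, so
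$$G=\frac1s\sum_Qy_Q\left(\frac{r-V_Q}s\right)_+$$
is a network of depth $1$.

Put $a=r/s^2$, and suppose that the tree is robustly correct at $(x,y)$. The leaf containing $x$ contributes $a$ to $yG(x)$. Every leaf with label $-y$ has $V_Q(x)\ge r$ and contributes nothing. Hence $yG(x)\ge a$.

The depth-$2$ network
$$F=\tfrac12(G+a)_+-\tfrac12(G-a)_+-\tfrac a2$$
has $|F|\le a/2$ everywhere, and $yF(x)=a/2$ at these examples. So $\mathbb E_\mu\,yF(x)\ge a/4$, and duality gives (b). ∎

**Proof of Theorem 2.** We define a family of distributions, show that predicting the label requires many hidden bits, and bound the number of bits that a small model reads.

**Distributions.** Fix an integer $1\le M\le\frac1{32g}$, and put
$$n=\lfloor d/2\rfloor,\qquad\eta=\frac1{4M},\qquad\kappa=4Mg\le\frac18,\qquad p=\left\lceil\frac{(1+\kappa)n}2\right\rceil.$$
Draw a uniform label $y$. Draw $\xi\in\{-1,1\}^n$ uniformly among the vectors with exactly $p$ entries equal to $y$. Independently, draw $a_1,\dots,a_n$ i.i.d. and uniformly from the midpoints of the $M$ equal subintervals of $[-\frac12,\frac12]$. Set
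$$u_{2j-1}=a_j+\eta\xi_j,\qquad u_{2j}=-a_j+\eta\xi_j,$$
and set $u_d=0$ if $d$ is odd. The example is $x=u+yr\mathbf 1$. It lies in the cube because $\|u\|_\infty\le\frac12$.

Let $w$ be uniform on the first $2n$ features. Then
$$y\,w\cdot x=r+\eta\,\frac{2p-n}n\ge r+\eta\kappa=\gamma.$$
Since $u\in\mathbb B(x,r)$, a model $h$ with the required astuteness satisfies $\Pr(h(u)\ne y)\le\epsilon$.

Given $a$, a condition evaluated at $u$ is either constant or reveals one bit $\xi_j$. In the second case we call it *live*. The intervals $[a_j-\eta,a_j+\eta]$ are disjoint for different values of $a_j$. So a fixed condition is live with probability at most $1/M$.

**Reading few bits.** We show that any procedure that adaptively reads at most $t\le n/32$ bits of $\xi$ mispredicts $y$ with probability at least
$$\tfrac18\exp(-10t\kappa^2).\tag{1}$$
If $t<1$, the error is $\frac12$. Otherwise $n\ge32$, so $p\le19n/32$. Under either label, at least $3n/8$ unread entries of each sign remain at every step. Hence the conditional probability that the next bit is $+1$ lies in $[\frac38,\frac58]$.

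After $i$ reads, this probability differs between the two labels by
$$\frac{2p-n}{n-i}\le\frac{32}{31}\left(\kappa+\frac2n\right).$$
The KL divergence between Bernoulli laws with means $v$ and $v'$ is at most $(v-v')^2/(v'(1-v'))$. So each read contributes at most $5(\kappa+2/n)^2\le10\kappa^2+40/n^2$. By the chain rule, the laws $P$ and $P'$ of the transcript under the two labels satisfy $\mathrm{KL}(P\|P')\le10t\kappa^2+\ln2$.

The inequality of Bretagnolle and Huber (1979) states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Averaging over the label gives (1).

**Number of conditions.** Let
$$M_*=\frac{\min\{1,\sqrt{\lambda/d}\}}{32g},\qquad\text{so that}\qquad T^*\le32\,dM_*.$$
Take $M=\max\{1,\lfloor M_*\rfloor\}\ge M_*/2$, and let the model have $T$ conditions. By Markov's inequality, at most $2T/M$ of them are live with probability at least $\frac12$ over $a$.

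If $2T/M>n/32$, then $T=\Omega(dM_*)=\Omega(T^*)$. Otherwise (1) gives $\epsilon\ge\frac1{16}\exp(-320\,TMg^2)$. Since $16\epsilon\le\sqrt\epsilon$, we get
$$T\ge\frac\lambda{640\,Mg^2}.$$
This is $\Omega(\lambda/g^2)$ if $M=1$. If $M>1$, then $M\le M_*$ and it is $\Omega(\sqrt{d\lambda}/g)$. Part (a) follows.

**Tree size for large $M_*$.** Let the tree have size $s$, and let $M_0$ be a large absolute constant. Suppose that $M_*\ge M_0$, and take $M=\lfloor M_*\rfloor$. Then $\kappa^2\le\lambda/(64d)$. By (1), reading at most $n/32$ bits gives error at least $\frac18\epsilon^{1/4}>2\epsilon$. So with probability at least $\frac12$ over $a$, there is a $\xi$ on which the tree reads at least $t=\lfloor n/32\rfloor+1$ distinct bits.

Fix a leaf, viewed as a box. Suppose that the tree reads $\xi_j$ on its way to this leaf. In coordinate $2j-1$ or $2j$, the side of the box then contains exactly one of the two candidate values. So an endpoint of that side lies in the closed interval between them. This confines $a_j$ to at most four values, which depend only on the leaf and on $j$.

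A union bound over leaves and sets of $t$ indices gives $\frac12\le s\,2^n(4/M)^t$. For $M_0$ large enough, it follows that
$$\ln s\ge\frac n{32}\ln\frac M4-(n+1)\ln2=\Omega(d\ln M_*)=\Omega\big(d\ln(1+T^*/d)\big).$$

**Tree size for small $M_*$.** Suppose that $M_*<M_0$, so $T^*=O(\min\{d,\lambda/g^2\})$. Take $M=1$, which gives $a=0$ and $\kappa=4g$. After removing the nodes whose outcome is forced, the tree reads a new bit at every node. Let
$$t=\left\lfloor\min\left\{\frac n{32},\ \frac\lambda{320g^2}\right\}\right\rfloor.$$
There are at most $s$ nodes at depth $t$, and each is reached with probability at most $(5/8)^t$. Applying (1) to the tree cut at depth $t$ gives
$$\tfrac18e^{-160tg^2}\le\epsilon+s(5/8)^t.$$
The left side is at least $\sqrt\epsilon/8\ge2\epsilon$. Since $g\le\frac1{32}$, we obtain
$$s\ge\tfrac1{16}e^{-160tg^2}(8/5)^t\ge\tfrac1{16}e^{0.3t}.$$
Also $s\ge2$, because a constant has error $\frac12$. Hence $\ln s=\Omega(t+1)=\Omega(T^*)$. As $T^*\ge d\ln(1+T^*/d)$, part (b) follows. ∎

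### A.2 Additive separability

**Proof of Claim 3.** Almost surely, $\theta$ is not the value of $\sigma$ at a breakpoint or an endpoint. The indicator then changes exactly where $\sigma$ crosses $\theta$. An upward crossing at $t$ contributes $\mathbf 1[x_i\ge t]$, and a downward crossing contributes $\mathbf 1[x_i\le t]-1$. A linear piece over an interval of length $l$ is crossed with probability at most $l/2$. These lengths add up to $2$. ∎

**Proof of Claim 4.** Let $z^*$ be $z(x)-yr\mathbf 1$, clipped to $[-1,1]^q$. This point does not depend on $\hat f$. The Lipschitz property gives $yf(z^*)\ge g$. So $y\hat f(z^*)>0$ with probability at least $1-\beta$.

Shapes are $1$-Lipschitz, so every $x'\in\mathbb B(x,r)$ satisfies $yz_j(x')\ge yz_j^*$ for all $j$. Monotonicity gives $y\hat f(z(x'))\ge y\hat f(z^*)$ for all these $x'$ at once. ∎

**Proof of Claim 5.** Fix $z$. The points of $[0,1]$ whose tests $z$ passes form a union of at most $d$ intervals, of total length $(1+w\cdot z)/2$. Hence $\mathbb E\hat f(z)=f(z)$.

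The outcome in a cell is almost surely constant unless its interior contains an endpoint of one of these intervals. So $\hat f(z)$ has at most $\nu=\min\{N,2d\}$ nonconstant terms. They are independent, and each has range $2/N$. Therefore
$$\Pr(|\hat f(z)-f(z)|\ge g)\le2\exp\left(-\frac{g^2N^2}{2\nu}\right).$$
Let $\lambda'=\ln(2/\beta)$. If $N\ge5\lambda'/g^2$ or $N\ge5\sqrt{d\lambda'}/g$, the right side is at most $\beta$. If $N\ge5d/g$, then almost surely $|\hat f(z)-f(z)|\le4d/N<g$. ∎

**Proof of Theorem 6.** We check that each step can be carried out, and then that the output generalizes.

**The linear program.** The unknowns are $b$, the weights $w_i\ge0$, and the values $v_{i,t}$ of $w_i\sigma_i$ at the grid points $t$. We require
$$\sum_iw_i=1,\qquad v_{i,0}=0,\qquad|v_{i,t+\Delta}-v_{i,t}|\le w_i\Delta.$$
The margin constraints are linear in these unknowns. Interpolating the shapes of the true separator on the grid changes it by at most $\Delta\le g/4$. So the program is almost surely feasible.

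**Rounding.** Every example in $S$ has $yF(x)\ge(r+g/4)+g/2$. Apply Claims 4 and 5 with radius $r+g/4$, with $g/2$ in place of $g$, and with $\beta=\epsilon/8$. Rounding down to the grid moves a point by at most $g/4$. So the expected robust error of $h$ on $S$ at radius $r$ is at most $\epsilon/8$.

The prediction of $h$ depends only on whether the number of passed tests reaches a threshold. By Claim 3, $h$ is a risk score. The average of the $N$ cell distributions is uniform on $[0,1]$, so the expected number of conditions is at most $N$. Composition with $\lfloor\cdot\rfloor_\Delta$ turns each condition into a *grid condition*, that is, $x_i\ge t$ or $x_i<t$ with $t$ on the grid.

By Markov's inequality, each requirement in step 5 fails with probability at most $\frac14$. So the expected number of trials is at most two. The output has at most $4N=O(T^*)$ conditions.

**Running time.** The number of satisfied conditions is a sum of univariate step functions. Its minimum and maximum over a ball can be found one coordinate at a time. So step 5 takes polynomial time, as do the other steps.

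**Generalization.** There are $\exp(O(N\log(2d/g)))$ risk scores with at most $4N$ grid conditions. Fix one whose robust error under $\mu$ exceeds $\epsilon$. By the multiplicative Chernoff bound, its robust error on $S$ is at most $\epsilon/2$ with probability at most $e^{-\epsilon m/8}$. A union bound completes the proof. ∎

**Proof of Corollary 7.** Take the risk score of Theorem 6. It has $T\le CT^*$ conditions for an absolute constant $C\ge1$. If $T_i$ of them involve feature $i$, they cut its range into at most $T_i+1$ intervals. A tree that locates each feature in turn computes the score's prediction and has size at most
$$\prod_i(T_i+1)\le(1+T/d)^d\le(1+T^*/d)^{Cd}.\qquad∎$$

### A.3 Network separability

**Proof of Claim 9.** Put $\rho_\ell=B2^{-\ell}$ and $n=32L^2$. All probabilities refer to a fixed $z$, which we omit from the notation.

**Estimators.** Let $\bar\Psi_\ell$ be the average of $n$ independent copies of $\Psi_\ell$. Define
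$$X_0=c+\bar\Psi_0,\qquad X_\ell=\frac14\sum_{a=1}^4X_{\ell-1}^{(a)}+\bar\Psi_\ell,$$
where the $X_{\ell-1}^{(a)}$ are independent copies of $X_{\ell-1}$, also independent of $\bar\Psi_\ell$.

Thus $X_\ell-c$ is the sum, over $j\le\ell$, of an average of $n4^{\ell-j}$ independent copies of $\Psi_j$. So $X_\ell$ is a sketch of cost $(\ell+1)nK4^\ell\le64L^3K4^\ell$. Its values lie in $[c,c+2B]$, and $|\mathbb EX_L-f|\le\alpha$.

The squared ranges of the independent terms of $X_\ell$ add up to at most $(\ell+1)\rho_\ell^2/n$. Hence
$$\Pr(|X_\ell-\mathbb EX_\ell|\ge t\rho_\ell)\le2\exp\left(-\frac{2nt^2}{\ell+1}\right),\qquad\operatorname{Var}X_\ell\le\rho_\ell^2.\tag{2}$$

**The new expansion.** Let $c'=(c-\rho_0)_+$ and $\Psi_0'=(X_0-\rho_0)_+-c'$, which lies in $[0,B]$. For $\ell\ge1$, let
$$V_\ell=\frac14\sum_{a=1}^4\min\big(X_{\ell-1}^{(a)},\rho_{\ell-1}\big)+\bar\Psi_\ell-\rho_\ell,\qquad\Psi_\ell'=(V_\ell)_+.$$
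Since $\bar\Psi_\ell\le\rho_\ell$, we have $0\le\Psi'_\ell\le\rho_{\ell-1}=2B2^{-\ell}$. Each $\Psi_\ell'$ is a monotone function of the copies that make up $X_\ell$. So it is a sketch of the required cost and range.

**Comparison with a telescoping sum.** For $\ell\ge1$, put
$$U_\ell=\frac14\sum_{a=1}^4\big(X_{\ell-1}^{(a)}-\rho_{\ell-1}\big)_+,\qquad D_\ell=(X_\ell-\rho_\ell)_+-U_\ell.$$
The expectations telescope:
$$c'+\mathbb E\Psi_0'+\sum_{\ell=1}^L\mathbb ED_\ell=\mathbb E(X_L-\rho_L)_+.\tag{3}$$
Since $X_\ell-\rho_\ell=U_\ell+V_\ell$, we have $D_\ell=\max(V_\ell,-U_\ell)$. Therefore
$$\Psi_\ell'-D_\ell=\min\{U_\ell,(-V_\ell)_+\}.$$

Let $W\le2B$ be the difference between the largest and the smallest of the four values $X_{\ell-1}^{(a)}$. If $U_\ell>0$, then one of them exceeds $\rho_{\ell-1}$, so all of them exceed $\rho_{\ell-1}-W$. As $\bar\Psi_\ell\ge0$, this gives $V_\ell\ge\rho_\ell-W$. In every case, then,
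$$0\le\Psi'_\ell-D_\ell\le(W-\rho_\ell)_+.$$

If $W>\rho_\ell$, then one of the four values is more than $\rho_{\ell-1}/4$ from their common expectation. By (2), this has probability at most $8e^{-n/(8\ell)}\le8e^{-4L}$. Thus
$$0\le\sum_{\ell=1}^L\mathbb E(\Psi_\ell'-D_\ell)\le16LBe^{-4L}\le\rho_L.\tag{4}$$

**Error.** The ReLU is $1$-Lipschitz, so the variance bound in (2) gives
$$\big|\mathbb E(X_L-\rho_L)_+-f_+\big|\le\rho_L+\mathbb E|X_L-\mathbb EX_L|+\alpha\le2\rho_L+\alpha.$$
Together with (3) and (4), this bounds the error of the new expansion by $\alpha+3\rho_L$.

**The minimum.** The functions $\rho_\ell-\Psi_\ell$, with the constant $-c-\sum_\ell\rho_\ell$, satisfy the definition of an expansion of $-f$, except that they are nonincreasing in the bits. Apply the construction above to them. The bounds on range, cost and error did not use monotonicity. The construction is monotone in its ingredients, so it yields nonincreasing pieces $\Psi'_\ell$ for $(-f)_+$. The pieces $2\rho_\ell-\Psi_\ell'$, with the constant $-c'-2\sum_\ell\rho_\ell$, then form the required expansion of $-(-f)_+=\min(f,0)$. ∎

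**Proof of Theorem 8.** We rewrite the network in monotone form, expand it, and sample from the expansion.

**Monotone form.** Let $z(x)\in[-1,1]^q$ list all the functions $\sigma(x_i)$ that occur in $F$, together with their negatives. Below, $p$ denotes nonnegative weights of sum at most $1$. Let $\mathcal M_0$ consist of the functions $b+\sum_jp_jz_j$. Let $\mathcal M_{t+1}$ consist of the functions $b+\sum_jp_jG_j$, where each $G_j$ is $\max(f_j,0)$ or $\min(f_j,0)$ for some $f_j\in\mathcal M_t$. All these functions are $1$-Lipschitz in $\ell_\infty$.

By induction, every depth-$t$ subnetwork of $F$, and also its negative, equals $f(z(x))$ for some $f\in\mathcal M_t$. The inductive step removes negative weights through the identity $-\max(v,0)=\min(-v,0)$. In particular, $F(x)=f(z(x))$ for some $f\in\mathcal M_H$.

**Expansion.** A coordinate $z_j$ has a $(2,1,0)$-expansion. Take $c=-1$ and $\Psi_0=2\cdot\mathbf 1[z_j\ge\theta]$, and let the other pieces be zero.

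If every $G_j$ has a $(B,K,\alpha)$-expansion with constant $c_j$, then so does $b+\sum_jp_jG_j$, with constant $b+\sum_jp_jc_j$. At each level, use the piece of $G_j$ with probability $p_j$, and zero with the remaining probability.

By Claim 9 and induction, every member of $\mathcal M_t$ has an expansion with
$$B=2^{t+1},\qquad K=(64L^3)^t,\qquad\alpha=3B2^{-L}.$$

**The model.** Let $\hat f$ be the estimator $X_L$ from the proof of Claim 9, built from the expansion of $f$. It is monotone. The choice of $L$ gives $\alpha+\rho_L=4\rho_L=2^{H+3-L}\le g$. By (2),
$$\Pr(|\hat f(z)-f(z)|\ge g)\le2e^{-32L}\le\tfrac18.$$
By Claim 4, $\operatorname{sign}\hat f(z(\cdot))$ is robustly correct at each example with $yF(x)\ge\gamma$ with probability at least $\frac78$.

**Size.** Since $4^L\le4^{H+4}g^{-2}$, the cost of $\hat f$ is at most $(64L^3)^{H+1}4^L\le k/8$. Its thresholds are uniform given the chosen indices. By Claim 3, the model uses at most $k/8$ conditions in expectation. Replace it by a constant whenever it uses more than $k$. This happens with probability at most $\frac18$, so the total failure probability is at most $\frac14$. ∎

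**Proof of Theorem 10.** If more than half of the voters are robustly correct at an example, then so is their majority vote. We use this in both parts.

**Existence.** Take the majority of $R$ independent models from Theorem 8, where $R$ is the least odd integer with $R\ge8\ln(2/\epsilon)$. By Hoeffding's inequality, it fails at a given example with $yF(x)\ge\gamma$ with probability at most $2e^{-R/8}\le\epsilon$. Averaging over $\mu$ shows that some outcome satisfies (a).

**A finite weak class.** Let $k'=k(g/2,H)$. Halving $g$ increases $L$ by one, and $L\ge H+3$, so $k'=O(k)$. Let $\mathcal W$ be the class of Boolean functions of $k'$ grid conditions. Then
$$\ln|\mathcal W|=O\big(2^{k'}+k'\log(2d/g)\big).$$
Apply Theorem 8 at radius $r+g/2$, and compose the model with $\lfloor\cdot\rfloor_\Delta$. By averaging, under every weighting of the sample some member of $\mathcal W$ has astuteness at least $\frac34$ at radius $r$.

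Exhaustive search finds such a member. Robust correctness is checked by listing the at most $2^{k'}$ boxes cut out by its conditions. For fixed $g$ and $H$, the search takes time polynomial in $d$ and the sample size $m$.

**Boosting.** Give each example weight $1$. In each of $R$ rounds, find a member of $\mathcal W$ as above, and triple the weights of the examples at which it is not robustly correct. The total weight grows by a factor of at most $\frac32$ per round. An example that fails in at least $R/2$ rounds has weight at least $3^{R/2}$. So the majority vote has robust error at most $(\sqrt3/2)^R$ on the sample. This is at most $\epsilon/2$ for an odd $R=O(\log(1/\epsilon))$.

**Generalization.** There are at most $|\mathcal W|^R$ possible votes. As in the proof of Theorem 6, a sample of size
$$m=O\left(\frac{R\ln|\mathcal W|+\log(1/\delta)}\epsilon\right)$$
ensures robust error at most $\epsilon$ under $\mu$ with probability at least $1-\delta$. The vote uses $Rk'=O(k\log(1/\epsilon))$ conditions. ∎
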